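\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DML}{D_{\mathrm{ML}}}
\newcommand{\DHd}{D_{\mathrm{H}}}
\newcommand{\DS}{D_{\mathrm{S}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal and Order-Optimal Index Assignment for Maximum Entropy Scalar Quantizers and M-PSK via Rearrangement Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the assignment of the $M^L$ equiprobable levels of a scalar quantizer to blocks of $L$ $M$-PSK symbols, sent over a memoryless channel whose additive noise has a symmetrically decreasing density. For $L=1$, the zigzag mapping is known to minimize the mean-squared distortion after hard decisions. We prove that it remains optimal under soft-decision decoding, for every convex distortion measure, and among all encoders with equiprobable outputs. For general $L$, we construct one index assignment that depends only on $M$ and $L$ and equals the zigzag mapping when $L=1$. On the AWGN channel, its mean-squared distortion under maximum-likelihood (ML) decoding is at most an absolute constant times that of the best assignment with the best decoder. The constant, which we do not evaluate, is the same for all $M$, $L$, quantization levels and signal-to-noise ratios (SNRs). For the other noise densities, the same holds with a constant depending only on $M$. The proof rests on a dimension-free rearrangement inequality for the discrete torus. Examples show that no single assignment is always exactly optimal when $L\ge2$ and $M\ge4$.
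\end{abstract}

\section{Introduction}

An index assignment (IA) decides which channel word represents each quantization level. A good choice reduces the damage done by channel errors at no cost in rate. For a uniform quantizer with equiprobable levels and the binary symmetric channel (BSC), the natural binary code (NBC) minimizes the channel mean-squared distortion (MSD) \cite{mna,fz}. Few other cases have been solved.

For $M$ equiprobable levels and one $M$-ary phase shift keying ($M$-PSK) symbol, the zigzag mapping was introduced in \cite{cml} and shown to be optimal at high signal-to-noise ratio (SNR). Yao and Mow \cite{ym} proved that it minimizes the MSD for all levels and all SNRs, under both maximum-likelihood (ML) and minimum mean-square-error (MMSE) decoding. Both of their decoders see only the detected symbol. The resulting problems are quadratic assignment problems of the anti-Monge--Toeplitz type studied in \cite{bcrw}, a framework that also contains ML decoding with an even convex distortion measure. For $M^L$ levels and $L$ symbols, near-optimal assignments are known for uniform and lattice quantizers \cite{ymicc,ymlat}, with exact optimality for $3$-PSK and QPSK. We know of no earlier guarantee for several symbols that holds, as \cite{ym} does for one, for arbitrary levels and all SNRs.

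The tool in \cite{ym} is a rearrangement inequality on the cycle due to Pruss \cite{pruss}, which extends one of Hardy and Littlewood \cite{hlp}. It is proved by polarization, a method developed in \cite{bt}. In two dimensions the exact inequality fails: every ordering of $\Z^2$ increases the Dirichlet energy of some function \cite{hhh,st}. Gupta and Steinerberger \cite{gs} showed that ordering $\Z^L$ by the $\ell^1$ norm loses at most a factor depending on $L$. Blocks of PSK symbols form the finite torus $\Z_M^L$, where a further difficulty appears. Small sets of least boundary involve all coordinates, while large ones involve only a few \cite{bl}. As a result, the analogue of the $\ell^1$ ordering and the lexicographic ordering both lose unbounded factors. We give an ordering that passes gradually from one to the other and loses only an absolute constant.

Section II formulates the problem. Section III extends the theorems of \cite{ym} to arbitrary decoders, convex distortion measures and arbitrary encoders with equiprobable outputs. Section IV states the inequality on the torus and derives the guarantee for $L$ symbols. Section V shows the limits of that guarantee. The inequality is proved in the Appendix.

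\section{Problem Formulation}

Let $M\ge2$, $L\ge1$ and $\Omega=\Z_M^L$. A maximum entropy scalar quantizer has equiprobable real levels $q_0\le\dots\le q_{M^L-1}$. An IA is a bijection $\bm\pi:\Omega\to\{0,\dots,M^L-1\}$. We describe the quantizer and the IA together by $f(x)=q_{\bm\pi(x)}$, so that changing the IA permutes the values of $f$.

The transmitted word $X$ is uniform on $\Omega$, and the receiver observes
\[
Y_l=s_{X_l}+N_l,\qquad s_k=e^{j2\pi k/M},\qquad 1\le l\le L.
\]
The noise samples are independent of the source, the encoder and each other. They have density $\varphi(|\cdot|)$ on $\mathbb C$, where $\varphi$ is nonincreasing. The additive white Gaussian noise (AWGN) channel is the main example. Let $\hat X_l=\hat x(Y_l)$ be the index of the symbol nearest to $Y_l$. The channel MSDs under ML, hard-decision MMSE and soft-decision MMSE decoding are
\begin{align*}
\DML(f)&=\E\,(f(X)-f(\hat X))^2,\\
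\DHd(f)&=\E\Var(f(X)\mid\hat X),\\
\DS(f)&=\E\Var(f(X)\mid Y).
\end{align*}
We have $\DS\le\DHd\le\DML$, and no decoder does better than $\DS$.

The zigzag mapping $z:\Z_M\to\{0,\dots,M-1\}$ numbers the symbols in the order $0,1,-1,2,-2,\dots$. In terms of these ranks, the pairs of adjacent symbols are
\begin{equation}\label{edges}
\{0,1\},\quad\{M-2,M-1\},\quad\{i,i+2\}\ \ (0\le i\le M-3).
\end{equation}
For $L=1$, we write $f^\star$ for the rearrangement of $f$ that is nondecreasing in $z$. The result of \cite{ym} is that $f^\star$ minimizes $\DML$ and $\DHd$.

Throughout, $u^{\pm}=\max(\pm u,0)$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\section{Optimal Index Assignment for One Symbol under Arbitrary Decoding}

In this section $L=1$. Let $U$ be any real source. An \emph{equiprobable encoder} is a possibly random map from $U$ to a uniform symbol $X$. Its cells need not be intervals. Write $U=F^{-1}(V)$, where $F$ is the distribution function of $U$ and $V$ is uniform on $(0,1)$. The \emph{zigzag encoder} sends the symbol $X^\star$ with $z(X^\star)=\lfloor MV\rfloor$. It is the maximum entropy quantizer followed by the zigzag mapping. Let $Y^\star$ be its channel output.

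\medskip
\begin{Theorem}\label{one}
Let $L=1$.

(a) For every Borel decoder $g:\mathbb C\to\mathbb R$ there is a decoder $g^\star$, depending only on $g$ and $M$, such that $g^\star(Y^\star)$ has the same law as $g(Y)$ and
\begin{equation}\label{convex}
\E\,\rho(U-g^\star(Y^\star))\le\E\,\rho(U-g(Y))
\end{equation}
for every source, every equiprobable encoder, and every convex $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$. If $g=h\circ\hat x$ uses hard decisions, then $g^\star=h^\star\circ\hat x$ almost everywhere.

(b) The zigzag mapping minimizes each of $\DML$, $\DHd$ and $\DS$. If the levels are distinct and $\varphi$ is strictly decreasing, then its rotations and reflections are the only minimizers.
\end{Theorem}
\medskip

\begin{IEEEproof}
Let $\sigma$ be a reflection of the plane that preserves the constellation, and let $H$ be an open half-plane bounded by its axis. We identify $x$ with $s_x$. For a function $g$ on $\mathbb C$ or on $\Z_M$, put $\Delta g=g-g\circ\sigma$. The polarization $Tg$ equals $\min(g,g\circ\sigma)$ on $H$ and $\max(g,g\circ\sigma)$ elsewhere. It preserves the law of $g(Y)$, because the law of $Y$ is $\sigma$-invariant. It also commutes with $g\mapsto\one\{g>v\}$.

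For $x,y\in H$ we have
\[
\delta(x,y)\triangleq\varphi(|y-s_x|)-\varphi(|y-\sigma s_x|)\ge0.
\]
Let $B(f,g)=\E f(X)g(Y)$ for bounded $g$. Group the four terms that involve $x,\sigma x,y,\sigma y$. Their sum is $\frac12\delta\,\Delta f\Delta g$ plus a multiple of $(f+f\circ\sigma)(g+g\circ\sigma)$. Polarization replaces $\Delta f\Delta g$ by its absolute value. It changes neither the second part nor the contribution of symbols on the axis. Hence
\begin{multline}\label{polar}
B(Tf,Tg)-B(f,g)\\
=\frac1M\sum_{x\in H}\int_H\delta(x,y)\big(\Delta f(x)\Delta g(y)\big)^-dy\ge0.
\end{multline}

As for the discrete line in \cite{vs}, two reflections suffice. Take $x\mapsto-x$ and $x\mapsto1-x$, each with the half-plane that contains $\zeta=e^{j\pi/(2M)}$, and apply the two polarizations alternately. They permute the values of $g$ within orbits of at most $2M$ points. Every change on an orbit strictly increases the sum of $|y-\zeta|g(y)$ over that orbit. After $(2M)!$ rounds we therefore reach a Borel function $g^\star$ that is fixed by both.

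A function $f$ on $\Z_M$ that is fixed by both satisfies $f(0)\le f(1)\le f(-1)\le f(2)\le\cdots$. Thus the same rounds turn any $f$ into $f^\star$. Off the decision boundaries, $\hat x$ commutes with $\sigma$ and maps $H$ into its closure. So $T(h\circ\hat x)=(Th)\circ\hat x$ there, which proves the last claim of (a).

Fix $u,v\in\mathbb R$. Put $f_u(x)=P(U>u\mid X=x)$ and $G(x)=P(g^\star(Y)>v\mid X=x)$. Repeated use of (\ref{polar}) gives
\[
P(U>u,\ g(Y)>v)\le\E f_u^\star(X)G(X).
\]
For both reflections and all $x\in H$,
\[
\Delta G(x)=\int_H\delta(x,y)\,\Delta\one\{g^\star>v\}(y)\,dy\le0,
\]
so $G$ is nondecreasing in $z$. Among $[0,1]$-valued functions $f$ with mean $P(U>u)$, the quantity $\E fG$ is then maximized by filling the highest ranks first. This is what $P(U>u\mid X^\star=x)$ does. Therefore
\begin{equation}\label{conc}
P(U>u,\ g(Y)>v)\le P(U>u,\ g^\star(Y^\star)>v).
\end{equation}

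The passage from (\ref{conc}) to (\ref{convex}) is classical \cite{tchen}. The function $\rho(e)$ is a nonnegative mixture of the functions $(e-b)^+$ and $(-e-b)^+$ with $b\ge0$. For any estimate $\hat U$, the mean $\E(U-\hat U-b)^+$ equals
\[
\int\big[P(U>v+b)-P(U>v+b,\ \hat U>v)\big]dv,
\]
and the same formula holds with $U$ and $\hat U$ exchanged. The two systems have the same marginal laws, so (a) follows.

Taking $U=f(X)$ and $\rho(e)=e^2$ gives the first claim of (b). For the second, let $f$ be a minimizer and $g$ its decoder of the given type. Take any $\sigma$ and $H$. Polarization preserves second moments, so (\ref{polar}) must vanish. Since now $\delta>0$, we get $\Delta f(x)\Delta g(y)\ge0$ for all $x\in H$ and almost all $y\in H$.

Suppose that $\Delta f$ takes both signs on $H$. Then $\Delta g=0$ and $Tg=g$ almost everywhere. The pair $(Tf,Tg)$ also attains the minimum, so $g$ is the decoder of the given type for $Tf$. But $\Delta Tf<0$ on $H$, which forces $\Delta g<0$ on the decision sector of any symbol in $H$. For ML decoding this is immediate. For soft decoding, $\Delta g(y)$ is a positive multiple of $\sum_{x\in H}\delta(x,y)\Delta Tf(x)$. The hard-decision MMSE decoder averages the soft one over the sector, whose interior lies in $H$. We have a contradiction in each case.

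Thus $\Delta f$ has constant sign on $H$ for every reflection. Rotate and reflect $f$ so that its minimum is at $0$ and $f(1)\le f(-1)$. It is then fixed by both polarizations above, so $f=f^\star$.
\end{IEEEproof}

\begin{Remark}
Since the law of the reconstruction is preserved, the zigzag encoder stays optimal under any constraint on that law. Examples are a limit on the number of reconstruction values or on their entropy.
\end{Remark}

\section{Order-Optimal Index Assignment based on a Dimension-Free Rearrangement Inequality}

We now let $L$ be arbitrary. Put $\mu=(M-1)/2$, and give the word $x\in\Omega$ the centered zigzag digits $w_l=z(x_l)-\mu$. Let $a=7\mu/8$ if $M\ge3$, and $a=\mu$ if $M=2$. Using the soft threshold $\eta(u)=\operatorname{sgn}(u)(|u|-a)^+$, define
\begin{equation}\label{score}
\Theta_{L+1}=0,\qquad\Theta_l=w_l+\eta(\Theta_{l+1}),\qquad\Theta=\Theta_1.
\end{equation}
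Order the words by increasing $\Theta$, and break ties by the lexicographic order of $(w_1,\dots,w_L)$. The \emph{thresholded zigzag mapping} assigns $q_0,q_1,\dots$ to the words in this order. We write $f^\star$ for the rearrangement of $f$ that is nondecreasing in this order. For $L=1$ this IA is the zigzag mapping, and for $M=2$ it is the NBC.

As an example, let $M=17$ and $L=3$, so that $\mu=8$ and $a=7$. The digit vectors $(1,3,8)$, $(0,8,8)$ and $(1,7,8)$ have $\Theta=1,2,2$, and they appear in this order. A run of extreme digits can thus outweigh the leading digit, while a moderate digit screens off those behind it.

Let $e_l$ be the $l$-th unit vector, and define
\[
\partial_lf(x)=f(x+e_l)-f(x),\qquad\En(f)=\sum_{l=1}^L\E(\partial_lf(X))^2.
\]

\medskip
\begin{Theorem}\label{torus}
There is an absolute constant $C$ such that, for all $M\ge2$, $L\ge2$ and $f:\Z_M^L\to\mathbb R$,
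\[
\En(f^\star)\le C\,\En(f).
\]
\end{Theorem}
\medskip

The proof is in the Appendix. The energy $\En$ accounts only for a single error to an adjacent symbol, which describes high SNR. To reach all SNRs, we compare the distortions with the quadratic $K$-functional of interpolation theory,
\begin{equation}\label{Kdef}
\K_\tau(f)=\min_{h:\Omega\to\mathbb R}\big\{\E(f-h)^2+\tau\En(h)\big\}.
\end{equation}
Let $W$ be the distance from $X_1$ to $\hat X_1$ on the cycle $\Z_M$, and put
\[
\tau=\E W^2,\qquad\kappa=\frac{\E W^4}{\tau(1+\tau)},
\]
with $\kappa=0$ if $\tau=0$. Since $W\le M/2$, we always have $\kappa\le M^2/4$.

\medskip
\begin{Lemma}\label{spectral}
For all $M$, $L$ and $f$,
\[
\frac{c}{1+\kappa}\K_\tau(f)\le\DS(f)\le\DML(f)\le5\K_\tau(f).
\]
On the AWGN channel, $\kappa\le C$ for all $M$ and all SNRs.
\end{Lemma}
\medskip

\begin{IEEEproof}
We may assume $\tau>0$. For $k\in\Z_M$, let $\chi_k(x)=e^{j2\pi kx/M}$ and $\lambda_k=4\sin^2(\pi k/M)$. Expand $f(x)=\sum_{\xi\in\Omega}\hat f(\xi)\prod_l\chi_{\xi_l}(x_l)$, and put $\Lambda_\xi=\sum_l\lambda_{\xi_l}$. Then $\En(f)=\sum_\xi\Lambda_\xi|\hat f(\xi)|^2$. Minimizing (\ref{Kdef}) one coefficient at a time gives
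\begin{equation}\label{Kfour}
\K_\tau(f)=\sum_\xi\frac{\tau\Lambda_\xi}{1+\tau\Lambda_\xi}|\hat f(\xi)|^2.
\end{equation}

\emph{Upper bound.} The errors $\hat X_l-X_l$ are symmetric, and they are independent of each other and of $X$. So $\alpha_k=\E\chi_k(\hat X_1-X_1)$ lies in $[-1,1]$, and
\[
2(1-\alpha_k)=\E|1-\chi_k(\hat X_1-X_1)|^2\le\tau\lambda_k.
\]
In $\DML(f)$, the weight of $|\hat f(\xi)|^2$ is
\[
2\Big(1-\prod_l\alpha_{\xi_l}\Big)\le\min(4,\tau\Lambda_\xi)\le\frac{5\tau\Lambda_\xi}{1+\tau\Lambda_\xi}.
\]

\emph{Lower bound.} Rotating $y$ by $2\pi/M$ multiplies $\E[\chi_k(X_1)\mid Y_1=y]$ by $\chi_k(1)$. These conditional means are therefore orthogonal for different $k$. With $\varepsilon_k=\E\Var(\chi_k(X_1)\mid Y_1)$, it follows that
\begin{equation}\label{Sfour}
\DS(f)=\sum_\xi\Big(1-\prod_l(1-\varepsilon_{\xi_l})\Big)|\hat f(\xi)|^2.
\end{equation}

Reveal to the receiver a variable $Z$ drawn uniformly from $(0,\varphi(|N_1|))$. This cannot increase the mean conditional variance. Given $(Y_1,Z)$, the symbol $X_1$ is uniform on $\{x:\varphi(|Y_1-s_x|)>Z\}$. This set is an arc of, say, $R$ consecutive symbols. It contains $\hat X_1$, so $W\le R-1$. For $0<|k|\le M/2$ and $\theta=\pi|k|/M$, the variance of $\chi_k$ on the arc is
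\[
1-\frac{\sin^2R\theta}{R^2\sin^2\theta}=\frac2{R^2}\sum_{i,i'=1}^R\sin^2((i-i')\theta).
\]
If $R\sin\theta\ge\sqrt2$, the left side is at least $1/2$. Otherwise $R\theta\le\pi/\sqrt2$, and the right side is at least $c\,\theta^2(R^2-1)$. In both cases the variance is at least $c\min(1,\lambda_kW^2)$. By the Cauchy--Schwarz inequality and $\lambda_k\le4$,
\begin{align*}
\varepsilon_k&\ge c\,\E\frac{\lambda_kW^2}{1+\lambda_kW^2}\ge\frac{c\,\lambda_k\tau^2}{\tau+\lambda_k\E W^4}\\
&\ge\frac{c}{1+4\kappa}\cdot\frac{\tau\lambda_k}{1+\tau\lambda_k}.
\end{align*}
The weight in (\ref{Sfour}) is at least $\frac12\min(1,\sum_l\varepsilon_{\xi_l})$. Since $\lambda_{\xi_l}\le\Lambda_\xi$, it is at least $c/(1+\kappa)$ times the weight in (\ref{Kfour}).

\emph{The AWGN channel.} Write the noise variance per real dimension as $(u/M)^2$, and let $Q$ be the Gaussian tail function. Nearest-symbol detection gives $|N_1|\ge\sin(\pi W/M)\ge2W/M$. Hence $P(W\ge d)\le e^{-2d^2/u^2}$.

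Now let $d\ge1$ be an integer with $\theta=(2d-1)\pi/M\le\pi/2$, and suppose $s_0$ is sent. Then $W\ge d$ on the half-plane $\theta<\arg y<\theta+\pi$, whose distance from $s_0$ is at most $\theta$. Hence $P(W\ge d)\ge Q((2d-1)\pi/u)$.

If $u\le1$, then $\tau\ge Q(\pi/u)\ge ce^{-\pi^2/u^2}$, and
\[
\E W^4\le4\tau+\sum_{d\ge3}d^4e^{-2d^2/u^2}\le4\tau+Ce^{-18/u^2}\le C\tau.
\]
If $u>1$, put $v=\min(u,M)$. Then $\E W^4\le Cv^4$. The choice $d=\lceil v/8\rceil$ is allowed and gives $\tau\ge d^2Q(5\pi/4)\ge cv^2$. In both cases $\kappa\le C$.
\end{IEEEproof}

Combining Theorem~\ref{torus} with Lemma~\ref{spectral} gives the result for $L$ symbols.

\medskip
\begin{Theorem}\label{main}
There is an absolute constant $C$ with the following property. For all $M\ge2$ and $L\ge1$, every $M^L$-level maximum entropy scalar quantizer, and every symmetrically decreasing noise density, the thresholded zigzag mapping satisfies
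\[
\DML(f^\star)\le C(1+\kappa)\min_{\bm\pi}\DS(q_{\bm\pi}).
\]
In particular, it is within the factor $C(1+\kappa)$ of the optimal IA under each of the three decoders. This factor is at most $C(1+M^2/4)$. On the AWGN channel it is bounded by an absolute constant, for all $M$, $L$ and SNRs.
\end{Theorem}
\medskip

\begin{IEEEproof}
Let $f=q_{\bm\pi}$ for any $\bm\pi$. If $L=1$, Theorem~\ref{one} gives $\DML(f^\star)\le\DML(f)$, and Lemma~\ref{spectral} completes the proof. If $L\ge2$, let $h$ attain the minimum in (\ref{Kdef}). Since $f^\star$ and $h^\star$ are similarly ordered, $\E f^\star h^\star\ge\E fh$. Together with Theorem~\ref{torus}, this gives
\[
\K_\tau(f^\star)\le\E(f^\star-h^\star)^2+\tau\En(h^\star)\le C\K_\tau(f).
\]
Now apply the upper bound of Lemma~\ref{spectral} to $f^\star$ and the lower bound to $f$.
\end{IEEEproof}

\begin{Remark}
For $M=2$, the theorem shows that the NBC is within an absolute constant factor of the optimal IA on the BSC. This holds for every maximum entropy scalar quantizer, every word length and every crossover probability below $1/2$.
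\end{Remark}

\begin{Remark}
The constant produced by our proof is very large. Theorem~\ref{main} determines the least distortion up to a uniform factor for arbitrary levels. It does not narrow the numerical gaps obtained for uniform quantizers in \cite{ymicc,ymlat}.
\end{Remark}

\section{Examples and Limitations}

We consider ML decoding on the AWGN channel. Let $\En_p(f)=\sum_l\E|\partial_lf|^p$. As the SNR tends to infinity with $M$ and $L$ fixed, single errors to adjacent symbols dominate, so
\[
\E|f(X)-f(\hat X)|^p/P(W=1)\to\En_p(f).
\]
It therefore suffices to compare energies. Repeated levels below can be separated by a small perturbation.

\emph{1) For $M\ge4$ and $L\ge2$, no IA is optimal for all quantizers and SNRs.} We adapt the argument of \cite{hhh,st}. Consider the words assigned to the four largest levels. For the levels $(0,\dots,0,\epsilon,\epsilon,\epsilon,1)$ with $\epsilon$ small, optimality forces the top word to be adjacent to the other three. The torus has no triangles, so these four words span three edges. A square spans four edges, and hence is strictly better for the levels $(0,\dots,0,1,1,1,1)$.

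\emph{2) The digit-by-digit zigzag mapping loses an unbounded factor.} This is the IA $\sum_lM^{L-l}z(x_l)$. Let $L=2$ and $M=k^2$. Let $M$ levels equal $1$ and the others $0$. The IA puts the ones on a line, which has $2M$ boundary edges. A $k\times k$ square has only $4k$. The ratio is $\sqrt M/2$.

\emph{3) Ordering by the digit sum loses an unbounded factor.} This is the analogue of the $\ell^1$ orderings of \cite{gs}. Fix an even $M$, and let $L$ be odd and large. Let half of the levels equal $1$ and the others $0$. The ones are placed on $\{\sum_lw_l>0\}$. By the local central limit theorem, each direction contributes at least $c_M/\sqrt L$ to the energy, for a total of $c_M\sqrt L$. The thresholded zigzag mapping has energy at most $C$, by Lemma~\ref{upper} in the Appendix.

\emph{4) The squared error cannot be replaced by a higher power.} Fix $M$ and $p>2$, and let $L\ge2$. Suppose $\bm\pi$ minimizes $\En_p$ within a factor $\Gamma$ for all quantizers. Using levels in $\{0,1\}$ and Lemma~\ref{upper}, we see that the indicator of every set $\{\bm\pi\ge i\}$ has energy at most $C\Gamma$. Hence $f=\bm\pi/M^L$ has $\En_1(f)\le C\Gamma$. Also $\En_2(f)\ge\lambda_1\Var f\ge c_M$.

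Each value of $\sum_lw_l$ has probability at most $C/\sqrt L$. Ordering the same levels by the digit sum thus gives increments of at most $C/\sqrt L$, and so $\En_p(f)\le\Gamma C^pL^{1-p/2}$. H\"older's inequality $\En_2^{p-1}\le\En_1^{p-2}\En_p$ now forces $\Gamma\to\infty$ as $L\to\infty$.

\section{Conclusion}

For one $M$-PSK symbol and symmetrically decreasing noise, the zigzag encoder is optimal among equiprobable encoders for every convex distortion measure, with hard or soft decisions. For several symbols, exact optimality of one IA for all quantizers is impossible when $M\ge4$. On the AWGN channel, however, the thresholded zigzag mapping attains the least MSD up to an absolute constant for all maximum entropy scalar quantizers, constellation sizes, block lengths and SNRs. The best value of this constant remains open.

\appendix

We prove Theorem~\ref{torus}. Probabilities refer to the uniform measure on $\Omega$, under which the digits $w_l$ are independent and symmetric. Define
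\[
m(t)=Mt^{1/L},\quad n(t)=\min\Big(L,\ln\frac1t\Big),\quad J(t)=\frac{t\,n(t)}{m(t)}.
\]
Both $m(t)$ and $t/m(t)$ increase with $t$. For $0<t'\le t\le1/2$ and $L\ge2$,
\begin{equation}\label{Jmon}
\frac{J(t')}{J(t)}\le\Big(\frac{t'}t\Big)^{1/2}\Big(1+\log_2\frac t{t'}\Big)\le C\Big(\frac{t'}t\Big)^{1/4}.
\end{equation}

Up to constants, $J$ is the edge-isoperimetric profile found by Bollob\'as and Leader \cite{bl}. The first lemma shows that their lower bound persists when the indicator of a set is smoothed across a thin layer. Its proof proceeds one coordinate at a time, in the spirit of Knothe's proof of the isoperimetric inequality, with a stopping rule added.

\medskip
\begin{Lemma}\label{lower}
Let $M^{-L}\le t\le1/2$. Suppose $h:\Omega\to[0,1]$ satisfies $P(h>0)\le t$ and $P(h=1)\ge t-t/(2m(t))$. Then $\En(h)\ge cJ(t)$.
\end{Lemma}
\medskip

\begin{IEEEproof}
Let $h_l=\E[h\mid x_1,\dots,x_l]$, and put
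\[
\omega_l=\frac{\max_{x_l}h_l-\min_{x_l}h_l}{h_{l-1}},\qquad\psi_l=\min(\omega_l,\omega_l^2),
\]
with $\omega_l=0$ if $h_{l-1}=0$. These depend only on $x_{<l}=(x_1,\dots,x_{l-1})$. A nonnegative variable with mean $1$ and oscillation $\omega$ has second moment at most $1+\omega^2$, and also at most $1+\omega$. Therefore $\E[h_l^2\mid x_{<l}]\le(1+\psi_l)h_{l-1}^2$. By iteration and the Cauchy--Schwarz inequality,
\begin{equation}\label{super}
\E\frac{h^2}{\prod_l(1+\psi_l)}\le(\E h)^2\le t\,\E h^2.
\end{equation}

Define $b>0$ by $(1+b/L)^L=3/(4t)$, and let $\Psi=\sum_l\psi_l$. On $\{\Psi<b\}$, the product in (\ref{super}) is at most $3/(4t)$, by the inequality of arithmetic and geometric means. So $\E[h^2\one\{\Psi<b\}]\le\frac34\E h^2$. Since $m(t)\ge1$, we have $\E h^2\ge t/2$, and thus
\begin{equation}\label{mass}
\E[h\one\{\Psi\ge b\}]\ge\tfrac14\E h^2\ge t/8.
\end{equation}

Let $v_l=\min(1,\omega_l)\one\{\psi_1+\dots+\psi_{l-1}<b\}$, which again depends only on $x_{<l}$. Then $\sum_lv_l\omega_l\ge b$ on $\{\Psi\ge b\}$. Since $v_l^2\le\min(1,\psi_l)$, we also have $\sum_lv_l^2\le\min(L,b+1)$ everywhere. On a cycle, the oscillation of a function is at most half its total variation. Hence
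\[
\E[hv_l\omega_l]=\E[v_l\omega_lh_{l-1}]\le\frac M2\E[v_l|\partial_lh|].
\]

We sum over $l$ and split the edges $(x,x+e_l)$ into two classes. If neither endpoint lies in $S=\{0<h<1\}$, then $v_l|\partial_lh|\le(\partial_lh)^2$. For the other edges we use the Cauchy--Schwarz inequality together with
\[
\sum_l\E\big[v_l^2(\one_S(x)+\one_S(x+e_l))\big]\le2P(S)\min(L,b+1),
\]
which holds because $v_l$ does not depend on $x_l$. Since $2P(S)\le t/m(t)$, (\ref{mass}) gives
\begin{equation}\label{quad}
\frac{bt}{4M}\le\En(h)+\Big(\min(L,b+1)\frac t{m(t)}\En(h)\Big)^{1/2}.
\end{equation}

Put $\ell=\ln(3/(4t))$, so that $\frac12\ln(1/t)\le\ell\le\ln(1/t)$. Then
\[
b=Le^{\ell/L}(1-e^{-\ell/L})\ge c\,t^{-1/L}n(t).
\]
Also $\min(L,b+1)\le Cn(t)$, because $b\le2\ell$ when $\ell\le L$. So (\ref{quad}) gives $cJ(t)\le\En(h)+C\sqrt{J(t)\En(h)}$, and the lemma follows.
\end{IEEEproof}

The second lemma gives matching upper bounds for our ordering. Call a nonempty set \emph{terminal} if it consists of all words from some point of the order onward. By (\ref{edges}), and because $\eta$ is $1$-Lipschitz, $\Theta$ changes by at most $2$ along an edge.

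\medskip
\begin{Lemma}\label{upper}
There are absolute constants $C_1$ and $C$ such that every terminal set $A$ with $t=P(A)\le1/2$ and $r=\min_A\Theta$ satisfies
\begin{align}
P(A\cap\{\Theta\le r+2\})&\le C_1t/m(t),\label{layer}\\
\En(\one_A)&\le CJ(t).\label{perim}
\end{align}
\end{Lemma}
\medskip

\begin{IEEEproof}
Assume first that $M\ge3$. Since $\Theta$ has a symmetric law and $t\le1/2$, we have $r\ge0$. Put $\bar t=P(\Theta\ge r)\ge t$. Consider the random walk $S_k=w_1+\dots+w_k-(k-1)a$, with $S_0=a$. For $1\le k\le L$, let
\[
\beta_k=P(S_k\ge r),\qquad p_k=\max_{u\ge r}P(S_k=u).
\]

\emph{Step 1: $\sum_k\beta_k\le C\bar t$.} From $\eta(u)\ge u-a$ we get
\begin{equation}\label{walk}
\Theta\ge S_k+\eta(\Theta_{k+1}),\qquad1\le k\le L.
\end{equation}
The last term is symmetric and independent of $w_1,\dots,w_k$. Conditioning on the first $k\ge1$ with $S_k\ge r$, we see that such a $k\le L$ exists with probability at most $2\bar t$. At that time $S_k\le r+\mu$. For $S_{k+i}\ge r$ to hold, the next $i$ digits must sum to at least $(7i/8-1)\mu$. By Hoeffding's inequality this has probability at most $Ce^{-ci}$. Summing over $i\ge0$ proves the claim.

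\emph{Step 2: bounds on $p_k$.} A step of the walk is at most $\mu/8$, so $p_k\le P(S_{k-1}\ge r-\mu/8)/M$. A step is at least $\mu/16$ with probability $(\lfloor(M-1)/32\rfloor+1)/M\ge1/32$. Using two such steps, we obtain
\begin{equation}\label{pk}
p_k\le2^{10}\beta_{k+1}/M,\qquad k<L.
\end{equation}

For $k=L$, let $\nu(i)$ be the number of vectors $v\in\{0,\dots,M-1\}^L$ with sum at most $i$, where $i\ge0$. Append a slack coordinate $v_0\ge0$ that makes the sum exactly $i$. The map $(v,l)\mapsto(v-e_l,l)$, defined for $0\le l\le L$ and $v_l\ge1$, is injective. Giving the pair $(v,l)$ the weight $v_l$ shows that $i\,\nu(i)\le(i+L)\nu(i-1)$. Moreover $\nu(i)\le\binom{i+L}L\le(e(i+L)/L)^L$. Hence
\[
\nu(i)-\nu(i-1)\le\frac L{i+L}\nu(i)\le e\,\nu(i)^{1-1/L}.
\]
Applied to $v_l=\mu-w_l$, this gives
\begin{equation}\label{pL}
p_L\le e\,\beta_L^{1-1/L}/M.
\end{equation}

\emph{Step 3: proof of (\ref{layer}).} Equality holds in (\ref{walk}) for the least $k\ge1$ with $\eta(\Theta_{k+1})\le0$, and this $k$ is at most $L$. For fixed $k$ and a fixed nonpositive value of $\eta(\Theta_{k+1})$, the condition $S_k+\eta(\Theta_{k+1})\in[r,r+2]$ leaves at most three values for $S_k$, all at least $r$. By independence, Step 1, (\ref{pk}) and (\ref{pL}),
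\[
P(r\le\Theta\le r+2)\le3\sum_kp_k\le\frac{C_0\bar t}{m(\bar t)}\le\frac{C_0\bar t}{m(t)}
\]
for an absolute constant $C_0\ge1$. Take $C_1=2C_0$. If $m(t)\le C_1$, then (\ref{layer}) is trivial. Otherwise $\bar t-t\le P(\Theta=r)\le\bar t/2$. So $\bar t\le2t$, and (\ref{layer}) follows.

\emph{Step 4: late digits rarely matter.} We show that, with $\gamma=0.97$,
\begin{equation}\label{decay}
\E(\partial_l\one_A)^2\le C\gamma^l/M.
\end{equation}
We have $|w_1/\mu|\le1$ and $\E(w_1/\mu)^2=\frac{M+1}{3(M-1)}\le\frac23$. Hence
\[
\phi\triangleq\E\cosh(w_1/\mu)\le1+\tfrac23(\cosh1-1)<1.363.
\]
Since $\cosh(7/8)>1.407$, we get $\phi\le\gamma\cosh(7/8)$. It follows that
\begin{equation}\label{cosh}
\phi\cosh(\eta(u)/\mu)\le\gamma\cosh(u/\mu),\qquad|u|\ge a.
\end{equation}
In particular $\E\cosh(\Theta_i/\mu)\le\phi+\gamma\,\E\cosh(\Theta_{i+1}/\mu)$, so all these means are at most $C$.

Let $l\ge2$. Write $\Theta_i$ and $\Theta_i'$ for the values of (\ref{score}) at $x$ and at $x+e_l$, and put
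\[
G_i=|\sinh(\Theta_i/\mu)-\sinh(\Theta_i'/\mu)|.
\]
From $|\Theta_l-\Theta_l'|\le2$ and $\mu\ge1$ we get $\E G_l\le C/\mu$. For $i<l$, the sign of the difference in $G_i$ does not depend on $w_i$. The average of $G_i$ over $w_i$ is therefore
\[
\phi\,\big|\sinh(\eta(\Theta_{i+1})/\mu)-\sinh(\eta(\Theta_{i+1}')/\mu)\big|\le\gamma G_{i+1}.
\]
The inequality follows by comparing derivatives, using (\ref{cosh}) and the fact that $\eta$ is constant on $[-a,a]$. Thus $\E|\Theta_2-\Theta_2'|\le\mu\E G_2\le C\gamma^l$. All values of (\ref{score}) lie in $\frac1{16}\Z$, so
\[
P(\Theta_2\ne\Theta_2')\le C\gamma^l.
\]

Suppose exactly one of $x$ and $x+e_l$ lies in $A$. Then $|\Theta(x)-r|\le2$. Given $x_2,\dots,x_L$, this has probability at most $5/M$. This proves (\ref{decay}) for $l=1$. For $l\ge2$, it bounds the contribution of $\{\Theta_2\ne\Theta_2'\}$ by $C\gamma^l/M$.

If instead $\Theta_2=\Theta_2'$, the two words are tied, and the first word of $A$ lies lexicographically between them. This fixes $w_1,\dots,w_{l-1}$ and leaves at most five values for $w_l$. The probability is at most $5M^{-l}$, and (\ref{decay}) is proved.

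If $M=2$, the order is lexicographic, and this last argument alone gives (\ref{decay}). In that case (\ref{layer}) is trivial, since $m(t)\le2$.

\emph{Step 5: proof of (\ref{perim}).} Every boundary edge of $A$ has an endpoint in the set in (\ref{layer}). So $\E(\partial_l\one_A)^2\le2C_1t/m(t)$. Use this bound for the at most $Cn(t)$ directions with $\gamma^l>t$. By (\ref{decay}), the other directions contribute at most $Ct/M\le CJ(t)$ in total.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{torus}]
Subtract a median from $f$. We have $\En(f)\ge\En(f^+)+\En(f^-)$. The map $w\mapsto-w$ reverses the order, and by (\ref{edges}) it preserves $\En$. Hence
\[
\En(f^\star)\le2\En((f^+)^\star)+2\En((f^-)^\star).
\]
We may therefore assume that $f\ge0$ and $P(f>0)\le1/2$.

We cut $f$ into layers, following Maz'ya's truncation method \cite{mazya}. Let $t_0=1/2$, $m_i=m(t_i)$ and
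\[
t_{i+1}=t_i\big(1-1/(2m_i)\big),
\]
stopping at the first index $I$ with $t_I<M^{-L}$. Let $u_i$ be the least $u\ge0$ with $P(f>u)\le t_i$. Then $0=u_0\le\dots\le u_I=\max f$, and
\[
t_{i+1}<P(f>u)\le t_i\qquad\text{for }u_i\le u<u_{i+1}.
\]
Put $d_i=u_{i+1}-u_i$. When $d_i>0$, the function $\min((f-u_i)^+,d_i)/d_i$ satisfies the hypotheses of Lemma~\ref{lower} with $t=t_i$. The truncations $\min((f-u_i)^+,d_i)$ sum to $f$, and their increments along any edge have a common sign. Therefore
\begin{equation}\label{Elow}
\En(f)\ge c\sum_{i<I}d_i^2J(t_i).
\end{equation}

For $0\le u<\max f$, the set $A_u=\{f^\star>u\}$ is terminal. Since $f^\star=\int_0^\infty\one_{A_u}du$,
\[
\En(f^\star)=2\iint_{0\le u\le v}b(u,v)\,du\,dv,
\]
where $b(u,v)=\sum_l\E[\partial_l\one_{A_u}\,\partial_l\one_{A_v}]$ is the normalized number of edges from $A_v$ to the complement of $A_u$. Let $u\in[u_i,u_{i+1})$ and $v\in[u_k,u_{k+1})$ with $u\le v$, so that $i\le k$. Since $b(u,v)\le\En(\one_{A_v})$, (\ref{perim}) and (\ref{Jmon}) give
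\begin{equation}\label{buv}
b(u,v)\le CJ(t_k)\le C(t_k/t_i)^{1/8}\sqrt{J(t_i)J(t_k)}.
\end{equation}
Because $m_i$ decreases with $i$, we also have
\begin{equation}\label{ratio}
t_k/t_i\le e^{-(k-i)/(2m_i)}.
\end{equation}

Put $K=2C_1+1$. We claim that
\begin{equation}\label{claim}
b(u,v)>0\quad\Longrightarrow\quad t_k/t_i\le e^{1-(k-i)/(2K)}.
\end{equation}
For $m_i\le K$ this follows from (\ref{ratio}). Suppose $m_i>K$. Some $x\in A_v$ has a neighbor outside $A_u$, so $\Theta(x)\le\min_{A_u}\Theta+2$. Every word of $A_u\setminus A_v$ precedes $x$. By (\ref{layer}), $P(A_u)-P(A_v)\le C_1t_i/m_i$. Since $P(A_u)>t_{i+1}$ and $P(A_v)\le t_k$, we obtain
\[
t_k/t_i\ge1-K/(2m_i)\ge e^{-K/m_i}.
\]
Comparison with (\ref{ratio}) gives $k-i\le2K$. The bound in (\ref{claim}) is then at least $1$, which proves the claim.

By (\ref{buv}) and (\ref{claim}),
\begin{align*}
\En(f^\star)&\le C\sum_{i\le k<I}e^{-(k-i)/(16K)}d_id_k\sqrt{J(t_i)J(t_k)}\\
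&\le C\sum_{i<I}d_i^2J(t_i),
\end{align*}
where the last step uses $2xy\le x^2+y^2$ and sums a geometric series. Together with (\ref{Elow}), this proves the theorem.
\end{IEEEproof}

\end{document}
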